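# Optimal Estimation of the Neighborhood Distance and the Dimension of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood distance of a graphon measures how differently two nodes attach to a network. Issartel (2021) estimated it from one graph, with a bias that is linear in the nearest-neighbor distance, provided that the degrees exceed $\sqrt{n\log n}$. We construct an estimator that retains his guarantee for every graphon, and also satisfies a universal bound with a quadratic bias and a smaller fluctuation term.

Suppose that the edge density is of order $\rho\ge \log n/n$ and that balls of radius $\epsilon$ have mass at least of order $\epsilon^d$. Without knowing $d$, the estimator recovers all the distances at the rate
$$\Big(\frac{\log n}{n\rho}\Big)^{1/2}+\Big(\frac{\log n}{(n\rho)^2}\Big)^{1/(d+4)}+\Big(\frac{\log n}{n}\Big)^{1/d}.$$
We prove that this rate is minimax, logarithms included. For dense graphs it improves the previous rate by a power of $n$, for every $d$. We also show that the minimax risk for the Minkowski dimension is of order $1/\log(n\rho)$ as soon as $n\rho$ exceeds a constant.

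**Keywords:** graphon, neighborhood distance, sparse network, minimax rate, Minkowski dimension.

## 1. Introduction

Two nodes play the same role in a network when they connect to the other nodes in the same way. For graphons, this idea is expressed by the neighborhood distance (Lovász, 2012). The distance is used to smooth adjacency matrices (Zhang et al., 2017) and to control for latent heterogeneity in network regressions (Zeleneev, 2026). Issartel (2021) built an index of network complexity on it, and gave an estimator that is valid for all graphons. He left open the case of very sparse graphs and the necessity of his fluctuation term. We answer both questions by determining the optimal rate of estimation.

### 1.1 Modeling assumption

Each of $n$ nodes receives a hidden attribute $\omega_i$, drawn from a probability space $(\Omega,\mu)$. Nodes $i$ and $j$ are joined with probability $\rho W(\omega_i,\omega_j)$. From the graph alone, we estimate
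$$r_{ij}=r_W(\omega_i,\omega_j)=\|W(\omega_i,\cdot)-W(\omega_j,\cdot)\|_{L^2(\mu)}.$$
Let $r_k(i)$ be the distance from $\omega_i$ to its $k$-th nearest neighbor among the other sampled points. Set
$$R_k=\max_i r_k(i),\qquad \sigma=\sqrt{\frac{\log n}{n\rho}},\qquad \tau=\sqrt{\frac{\log n}{n\rho^2}}.$$

### 1.2 Contribution

#### 1.2.1 A universal bound

When $\tau\lesssim1$, Issartel (2021, Theorem 1 and Section 6.1) estimates every $r_{ij}^2$ with an error of order at most
$$r_1(i)+r_1(j)+\tau. \tag{1}$$
Our main result involves the quantity
$$\psi^2=\sigma^2+\min_{100\log n\le k\le n-1}\Big(R_k^2+\frac{\tau}{\sqrt k}\Big).$$

**Theorem 1.** *Let $\hat r$ be the estimator of Section 3.1. For every graphon and every $\rho\in(0,1]$, with probability at least $1-2/n$, all pairs $i,j$ satisfy*
$$|\hat r^2(i,j)-r_{ij}^2|\lesssim \big(\psi^2+\sigma r_{ij}\big)\wedge\big(r_1(i)+r_1(j)+\tau\big).$$
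*In particular, $\max_{i,j}|\hat r(i,j)-r_{ij}|\lesssim\psi$.*

The bound is never worse than (1), up to a constant. In its first part the bias is squared and $\tau$ is divided by $\sqrt k$. It therefore remains informative when $\tau\gg1$, where most pairs of nodes may have no common neighbor.

#### 1.2.2 Optimal rates

The next statement summarizes Theorems 5 and 6.

**Theorem 2.** *Suppose that balls of radius $\epsilon$ have mass at least $\alpha\epsilon^d$, for a small constant $\alpha$, and that $n\rho\ge\log n$. The minimax rate for $\max_{i,j}|\hat r(i,j)-r_{ij}|$ is*
$$\epsilon_n=\sigma+\Big(\frac{\log n}{(n\rho)^2}\Big)^{1/(d+4)}+\Big(\frac{\log n}{n}\Big)^{1/d}. \tag{2}$$
*For squared distances it is $\sigma+\epsilon_n^2$. Under Issartel's assumptions, the minimax rate for the Minkowski dimension is $1/\log(n\rho)$ whenever $n\rho$ exceeds a constant.*

The uniform rates for the distances compare as follows.

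| Regime | Rate given by (1) | Minimax rate |
|---|---|---|
| $\rho=1$, $d<4$ | $(\log n/n)^{1/(4\vee 2d)}$ | $(\log n/n^2)^{1/(d+4)}$ |
| $\rho=1$, $d\ge4$ | $(\log n/n)^{1/(2d)}$ | $(\log n/n)^{1/d}$ |
| $\log n/n\ll\rho\le n^{-1/2}$ | none | $\epsilon_n\to0$ |

The estimator $\hat r$ uses an exhaustive search. Section 5 gives a polynomial-time estimator that is minimax for squared distances in dense graphs.

### 1.3 Connection with the literature

#### 1.3.1 Neighborhood distance

The closest work is Issartel (2021), whose estimator builds on Zhang et al. (2017). We use it as a safeguard in our last step. Zeleneev (2026) studies the same type of distance in network regression models. Borgs et al. (2017) compare nodes in very sparse graphs when $W$ has finite spectrum.

#### 1.3.2 Denoising of distances

Li et al. (2025) correct Euclidean distances for heterogeneous noise with two neighbors per point, and bound the average error. Section 5 also uses two neighbors, with a different selection rule and a uniform bound.

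Huang et al. (2026) assume that the edge probability is a monotone, locally bi-Lipschitz function of a latent metric. They recover that metric, which differs from $r_W$, at the scale $(\log n/(n\rho))^{1/(d+2)}$. Their scheme consists of an exhaustive search, a net of candidates and a refinement on fresh data, and each of our rounds follows the same pattern. In their model, a high internal edge density certifies that a set of nodes is tight. A general graphon offers no such certificate, because the norms $\|W(\omega_i,\cdot)\|$ are unknown and unequal. Our main new step is a contraction argument that learns the norms and the tight sets together.

#### 1.3.3 Other ingredients

The term $\sigma^2+\tau/\sqrt k$ has the form of the statistical threshold for clustering separated Gaussian mixtures (Even et al., 2024). Here no separation is assumed. Writing a bias as a product of two errors is the doubly robust device, used for nearest neighbors by Dwivedi et al. (2022). Adaptation follows Lepski (1991). The upper bound for the dimension rests on an oracle inequality of Klopp et al. (2017).

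**Outline of the paper.** Section 2 fixes the model. Section 3 treats the distance, Section 4 the complexity index, and Section 5 computation. Section 6 lists the remaining questions. The appendices contain the proofs.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide numerical constants, unless stated otherwise. Throughout, $n$ exceeds a numerical constant. Balls are closed. If $u$ is a function on the nodes, $u(S)$ is its average over the set $S$. Likewise $u(S,T)$ is the average over $S\times T$ of a function of two nodes. We identify $a$ with $\{a\}$.

## 2. Model

### 2.1 Setting

A graphon $(\Omega,\mu,W)$ consists of a probability space and a symmetric measurable function $W:\Omega^2\to[0,1]$. The points $\omega_1,\dots,\omega_n$ are i.i.d. with law $\mu$. Given them, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho W(\omega_i,\omega_j)$, and $A_{ii}=0$.

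Only the product $\rho W$ affects the data, so $\rho$ fixes the unit of distance and is taken as known. We write $x_i=W(\omega_i,\cdot)\in L^2(\mu)$, so that $r_{ij}=\|x_i-x_j\|\le1$.

### 2.2 Classes of graphons

Let $\mathcal W(d,\alpha)$ be the class of graphons such that
$$\mu(B(\omega,\epsilon))\ge\alpha\epsilon^d\qquad\text{for all }\omega\in\Omega,\ \epsilon\in(0,1],$$
where balls refer to $r_W$. By a packing argument, the covering number of such a graphon satisfies $N^{(c)}_\Omega(\epsilon)\le(2/\epsilon)^d/\alpha$.

Let $\mathcal D(D,\alpha)$ be the class of graphons that, for some $d\le D$, belong to $\mathcal W(d,\alpha)$ and satisfy $N^{(c)}_\Omega(\epsilon)\ge\alpha\epsilon^{-d}$ on $(0,1]$. Their Minkowski dimension $\dim\Omega$ equals $d$. Up to the values of the constants, these are the assumptions $H_1$ and $H_2$ of Issartel (2021).

## 3. Estimation of the neighborhood distance

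### 3.1 Distance-estimator

We first build an estimator for a prescribed squared accuracy $v$. We then select $v$ from the data and apply a safeguard. All arbitrary choices follow fixed deterministic rules.

**Parameters.** Set
$$\beta=1/200,\qquad \eta=\beta/100,\qquad q=1-\beta/5,\qquad V_t=2q^t.$$
Let $K$ be a large numerical constant, fixed in the proof of Lemma 8. For $v=V_{t_*}$, define
$$k=k(v)=\lceil K\tau^2/v^2\rceil+1/\eta,\qquad M=100/(\eta v).$$
We call $v$ a *level* if $v\ge K\sigma^2$ and $2k(v)\le n/2$. There are $O(\log n)$ levels.

**Splitting.** Divide $[n]$ into three groups of equal size, up to rounding. Let $J$ be one group and $I$ its complement. Choose disjoint blocks $J_0,\dots,J_{t_*}\subset J$ of sizes
$$m_t=\Big\lceil \frac{nv}{8000V_t}\Big\rceil.$$
This is possible because $\sum_t m_t\le n/8+t_*+1$.

For disjoint $S,T\subset I$, let $N_l(S)=\sum_{a\in S}A_{al}$ and
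$$B_t(S,T)=\frac{1}{m_t|S||T|\rho^2}\sum_{l\in J_t}\big(N_l(S)\wedge M\big)\big(N_l(T)\wedge M\big).$$
This statistic estimates $\langle x(S),x(T)\rangle$. The truncation makes it reliable for all sets of size $k$ at once, even in very sparse graphs.

**Cells and scores.** A *cell* is a triple $Q=(S,T,w)$, where $S,T\subset I$ are disjoint sets of size $k$ and $w>0$. We also write $Q$ for $S\cup T$. The *score* of a node $a\in I$ on this cell is
$$h_t(a;Q)=\kappa\Big[\frac{|Q\setminus a|}{k}B_t(a,Q\setminus a)-B_t(S,T)-w\Big],$$
where $\kappa=k/(k-1)$ if $a\in Q$, and $\kappa=1$ otherwise. Given a list $\mathcal L_t$ of cells, put
$$h_t(a)=\max_{Q\in\mathcal L_t}h_t(a;Q),\qquad \operatorname{gain}_t(S,T)=B_t(S,T)-h_t(S\cup T).$$

> **Algorithm at level $v$**
>
> Let $\mathcal L_0$ contain one arbitrary cell, with $w=1$.
>
> **Step 1.** For $t=0,\dots,t_*-1$:
>
> 1. The *candidates* are the cells $(S,T,3\beta V_t)$ with $\operatorname{gain}_t(S,T)\ge(1-\beta)V_t$.
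> 2. Two candidates $Q,Q'$ are *linked* if some disjoint sets $U\subset Q$ and $U'\subset Q'$ of size $k$ satisfy $\operatorname{gain}_t(U,U')\ge(1-15\beta)V_t$.
> 3. Take a maximal family of pairwise unlinked candidates, keeping only $n$ of them if there are more. Add them to $\mathcal L_t$ to form $\mathcal L_{t+1}$.
>
> **Step 2.** Let $t=t_*$, and let $Q_a\in\mathcal L_t$ attain $h_t(a)$. For $i\ne j$ in $I$, choose disjoint sets $S\subset Q_i\setminus\{i,j\}$ and $T\subset Q_j\setminus\{i,j\}$ of size $k-1$. Output
> $$s_{ij}(v)=h_t(i)+h_t(j)-2\big[B_t(i,T)+B_t(j,S)-B_t(S,T)\big].$$

The score $h_t(a)$ falls short of $\|x_a\|^2$ by a deficit that measures how far $a$ is from the current cells. The gain of a cell is roughly its average deficit minus half its mean squared spread. If all deficits are at most $V_t$, a gain close to $V_t$ forces the cell to be tight. Each round thus finds tight cells exactly where the deficit is nearly maximal, and the maximal deficit decreases.

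**Proposition 3.** *Fix a level $v$ and condition on $(\omega_a)_{a\in I}$. Assume that*
$$\text{each }a\in I\text{ has at least }2k(v)\text{ nodes of }I\text{ within distance }\eta\sqrt v. \tag{3}$$
*Then, for a numerical constant $C_1$ and with probability at least $1-n^{-2}$,*
$$|s_{ij}(v)-r_{ij}^2|\le C_1(v+\sigma r_{ij})\qquad\text{for all }i\ne j\text{ in }I.$$

**Choice of the level.** For a pair $i\neq j$, use a group $J$ that contains neither node. Define
$$H_v=\{s\in[0,1]:|s_{ij}(v)-s^2|\le C_1(v+\sigma s)\}.$$
Take the smallest level $v$ for which $\bigcap_{v'\ge v}H_{v'}$ is non-empty. Let $\tilde r(i,j)$ be the least element of this intersection, or $0$ if there is no such level.

**Safeguard.** For $a\ne b$, define
$$G_{ab}=\frac{1}{(n-2)\rho^2}\sum_{l\ne a,b}A_{al}A_{bl},\qquad \varphi(a,b)=\max_{l\ne a,b}|G_{al}-G_{bl}|.$$
Let $\hat m(a)$ minimize $\varphi(a,\cdot)$, and let $\varphi_a$ be the minimum. Up to normalization, Issartel's estimator of $r_{ij}^2$ is
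$$s^0_{ij}=G_{i\hat m(i)}+G_{j\hat m(j)}-2G_{ij}.$$
Let $\Pi_{ij}$ be the projection onto the interval with center $s_{ij}^0$ and half-length $2\varphi_i+2\varphi_j+72\tau$, followed by the projection onto $[0,1]$. If $\tau>1$, only the second projection is applied. The final estimator is
$$\hat r^2(i,j)=\Pi_{ij}\big(\tilde r^2(i,j)\big),\qquad \hat r(i,i)=0.$$

### 3.2 Consistency of the distance-estimator

Theorem 1 follows from Proposition 3 and the next lemma, which shows that the safeguard costs only a quadratic bias. The proofs are in Appendix A.

**Lemma 4.** *With probability at least $1-n^{-2}$, for all $i\ne j$ and all real $s$,*
$$|\Pi_{ij}(s)-r_{ij}^2|\le|s-r_{ij}^2|+4R_2^2\qquad\text{and}\qquad|\Pi_{ij}(s)-r_{ij}^2|\lesssim r_1(i)+r_1(j)+\tau.$$

Issartel proved that $r_1(i)$ cannot be replaced by $r_1(i)^{1+\gamma}$ in (1). This does not conflict with Theorem 1. His example relies on outlying nodes, whereas $R_k$ is small only if every node has $k$ close neighbors.

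### 3.3 Optimality of the distance-estimator

**Theorem 5.** *Let $d>0$, $0<\alpha\le1/4$, $n\ge n_0(d)$ and $n\rho\ge\log n$. Let $\epsilon_n$ be given by (2).*

*(a) For every graphon in $\mathcal W(d,\alpha)$, with probability at least $1-3/n$,*
$$\max_{i,j}|\hat r(i,j)-r_{ij}|\le C(d,\alpha)\,\epsilon_n,\qquad \max_{i,j}|\hat r^2(i,j)-r_{ij}^2|\le C(d,\alpha)(\sigma+\epsilon_n^2).$$

*(b) There is a numerical constant $c>0$ such that every non-negative estimator $\bar r$ satisfies*
$$\sup_{\mathcal W(d,\alpha)}\mathbb P\Big[\max_{i,j}|\bar r(i,j)-r_{ij}|\ge c\,\epsilon_n\Big]\ge\frac12,$$
$$\sup_{\mathcal W(d,\alpha)}\mathbb P\Big[\max_{i,j}|\bar r^2(i,j)-r_{ij}^2|\ge c(\sigma+\epsilon_n^2)\Big]\ge\frac12.$$

The proof is in Appendix B. For $\rho=1$, the last inequality shows that the term $\sqrt{\log n/n}$ in (1) cannot be removed.

## 4. Estimation of the complexity index

The plug-in bounds of Issartel (2021, Section 4.3) for the covering number depend on the distance-estimator only through its uniform error. With $\hat r$, that error is at most of order $\psi$.

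For the dimension, it suffices to locate most of the nodes. The condition $n\rho\ge\log n$ can then be dropped.

**Theorem 6.** *Let $D>0$ and $0<\alpha\le\alpha_0(D)$. There are constants $c,C>0$, depending only on $D$ and $\alpha$, such that for $n\rho\ge C$,*
$$\frac{c}{\log(n\rho)}\le\inf_{\hat d}\sup_{\mathcal D(D,\alpha)}\mathbb E|\hat d-\dim\Omega|\le\frac{C}{\log(n\rho)}.$$

The proof is in Appendix C. Issartel obtained the rate $1/\log n$ when $\rho$ exceeds $n^{-1/2}$ by a power of $n$. His lower bound concerns classes whose assumptions are imposed only at scales above $1/n$. Ours holds on the fixed class.

## 5. Further considerations: a polynomial-time algorithm

Define $\Phi:\mathbb R^n\to\mathbb R^n$ by
$$\Phi(y)_i=\max_{b\ne c;\ b,c\ne i}\Big[G_{ib}+G_{ic}-\frac{G_{bc}}2-\frac{y_b+y_c}{4}\Big].$$
Apply $\Phi$ to the zero vector $\lceil\log_2n\rceil$ times, and call the result $\check y$. Set
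$$\check r^2(i,j)=\Pi_{ij}(\check y_i+\check y_j-2G_{ij}).$$
The total cost is $O(n^3\log n)$ operations.

**Theorem 7.** *For every graphon, with probability at least $1-2/n$, all pairs $i\neq j$ satisfy*
$$|\check r^2(i,j)-r_{ij}^2|\lesssim \big[R_2^2\wedge\big(r_1(i)+r_1(j)\big)\big]+\tau.$$

The proof is in Appendix A.3. On $\mathcal W(d,\alpha)$ with $\rho=1$, the bound is of order $(\log n/n)^{2/d}+\sqrt{\log n/n}$. By Theorem 5, $\check r$ is then minimax for squared distances for every $d$, and for distances when $d\ge4$.

## 6. Discussion

### 6.1 On the rates of estimation

Theorem 5 concerns the largest error over all pairs. We do not determine the optimal error for a typical pair. Also, $\psi$ is governed by the most isolated node, and it would be useful to know how far it can be localized.

### 6.2 On computation

The constants of Section 3 were chosen to simplify the proof and are not meant for practice. We do not know whether the second term of (2) can be attained in polynomial time.

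## Appendix A. Estimation of the neighborhood distance

### A.1 Proof of Theorem 1: the upper bound

Fix a node $a$ and order the other nodes by their distance to $a$, breaking ties at random. By exchangeability, this order is uniformly distributed. The number of members of $I$ among the first $k$ is hypergeometric, with mean at least $0.65k$. By Hoeffding's inequality, it is below $k/2$ with probability at most $e^{-0.045k}$.

We take a union bound over $a$, over $k\ge100\log n$, over the three splits and over the levels. With probability at least $1-2/n$, the following statements hold together:

- for all $k\ge100\log n$, at least half of the $k$ nearest neighbors of every node lie in $I$;
- the conclusion of Proposition 3 holds at every level that satisfies (3);
- the conclusion of Lemma 4 holds.

Let $k_*$ attain the minimum in $\psi$, and let $C_2\ge K\vee\eta^{-2}$ be a large numerical constant. We claim that
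$$|\tilde r^2(i,j)-r_{ij}^2|\lesssim\psi^2+\sigma r_{ij}. \tag{4}$$
This is trivial if $C_2\psi^2>2$. Otherwise, let $v_0$ be the smallest $V_t$ that is at least $C_2\psi^2$. Then $v_0\ge K\sigma^2$ and $R_{k_*}\le\eta\sqrt{v_0}$. Since $\tau^2\le k_*\psi^4$, we also have
$$k(v_0)\le Kk_*/C_2^2+1+1/\eta\le k_*/4.$$
Hence every $V_t\ge v_0$ is a level that satisfies (3).

It follows that $r_{ij}\in\bigcap_{v\ge v_0}H_v$, and therefore $\tilde r(i,j)\in H_{v_0}$. Thus
$$|\tilde r^2(i,j)-r_{ij}^2|\le C_1\big(2v_0+\sigma\tilde r(i,j)+\sigma r_{ij}\big).$$
As $\sigma\le\sqrt{v_0}$, this gives $\tilde r(i,j)\lesssim r_{ij}+\sqrt{v_0}$. Substituting back proves (4).

Lemma 4 and the inequality $R_2\le\psi$ now give the first assertion of the theorem. The second is immediate if $\hat r(i,j)+r_{ij}\le\psi$. Otherwise, divide the first by $\hat r(i,j)+r_{ij}$. ∎

### A.2 Proof of Proposition 3: a fixed level

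Put $\Delta(a,b)=r_{ab}^2$. We use three facts about its averages.

- By Minkowski's inequality, $\sqrt\Delta$ satisfies the triangle inequality on sets of nodes.
- If $U\subset Q$, then $\Delta(U,\cdot)\le(|Q|/|U|)\,\Delta(Q,\cdot)$.
- Every cell satisfies $\Delta(Q,Q)\le\Delta(S,T)$. Indeed, $\Delta(S,S)+\Delta(T,T)=2\Delta(S,T)-2\|x(S)-x(T)\|^2$.

Within round $t$, we drop the index $t$ and write $V=V_t$. For $a,b\in I$, let $\theta_{al}=W(\omega_a,\omega_l)$ and $\xi_{al}=A_{al}/\rho-\theta_{al}$. Define
$$\Gamma(a,b)=\frac1{m}\sum_{l\in J_t}(\theta_{al}\theta_{bl}+\theta_{al}\xi_{bl}+\xi_{al}\theta_{bl}),$$
$$g(a)=\Gamma(a,a),\qquad\tilde\Delta(a,b)=g(a)+g(b)-2\Gamma(a,b).$$
For all sets $S$ and $T$, we then have
$$2\Gamma(S,T)=g(S)+g(T)-\tilde\Delta(S,T). \tag{5}$$

**Lemma 8.** *If $K$ is large enough, then with probability at least $1-n^{-2}$ the following holds in every round $t\le t_*$.*

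*(a) For all $a,b\in I$, we have $|\tilde\Delta(a,b)-r_{ab}^2|\le\eta(r_{ab}^2+V)$. In round $t_*$, we also have $|\tilde\Delta(a,b)-r_{ab}^2|\lesssim\sigma r_{ab}+\sigma^2$.*

*(b) At every pair of sets where the algorithm evaluates $B$, we have $|B-\Gamma|\le\eta V$.*

We work on this event. Call a cell *valid* if $\Delta(S,T)\le w$. Define the cost of a cell and the deficit of a node by
$$f(a;Q)=\Delta(a,Q)-\tfrac12\Delta(S,T)+w,\qquad F_t(a)=\min_{Q\in\mathcal L_t}f(a;Q).$$
For a valid cell,
$$f(a;Q)\ge\Delta(a,Q)+\tfrac12\Delta(S,T). \tag{6}$$
In that case $f(a;Q)$ is $\Delta(a,Q)$ plus a non-negative constant, so $\sqrt{f(\cdot\,;Q)}$ is 1-Lipschitz for the neighborhood distance. The same holds for $\sqrt{F_t}$ if all cells of $\mathcal L_t$ are valid.

Let $(P_t)$ be the property that all cells of $\mathcal L_t$ are valid and $F_t\le V_t$ on $I$. Since distances are at most 1, $(P_0)$ holds.

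**Lemma 9.** *Under $(P_t)$, every $a\in I$ satisfies $|g(a)-h(a)-F(a)|\le8\eta V$. Moreover, a cell $Q_a$ that attains $h(a)$ satisfies $f(a;Q_a)\le2V$.*

**Lemma 10.** *Under (3), $(P_t)$ implies $(P_{t+1})$ for all $t<t_*$.*

By induction, $(P_{t_*})$ holds. Consider Step 2, where $V=v$. Lemma 9 and (6) give
$$|g(i)-h(i)|\le2v,\qquad \Delta(i,S)\le3\Delta(i,Q_i)\le6v,$$
and the same bounds hold for $j$ and $T$. By (5) and Lemma 8(b),
$$s_{ij}(v)=\tilde\Delta(i,T)+\tilde\Delta(j,S)-\tilde\Delta(S,T)+O(v).$$
Each of $\Delta(i,T)$, $\Delta(j,S)$ and $\Delta(S,T)$ is at most $(r_{ij}+2\sqrt{6v})^2$. By Lemma 8(a) and Jensen's inequality, replacing $\tilde\Delta$ by $\Delta$ therefore costs $O(\sigma r_{ij}+v)$. Finally, expanding the squares gives
$$\Delta(i,T)+\Delta(j,S)-\Delta(S,T)=r_{ij}^2+2\langle x_i-x(S),x_j-x(T)\rangle.$$
The inner product is at most $\sqrt{\Delta(i,S)\Delta(j,T)}\le6v$ in absolute value. This proves the proposition. ∎

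We now prove the three lemmas.

**Proof of Lemma 9.** Let $Q\in\mathcal L_t$. By (5),
$$\frac{|Q\setminus a|}{k}\Gamma(a,Q\setminus a)=2\Gamma(a,Q)-\frac{1_{a\in Q}}{k}g(a)=\frac{g(a)}\kappa+g(Q)-\tilde\Delta(a,Q),$$
and $\Gamma(S,T)=g(Q)-\tilde\Delta(S,T)/2$. If $B$ were replaced by $\Gamma$, the score would thus equal
$$g(a)-\kappa\big[\tilde\Delta(a,Q)-\tfrac12\tilde\Delta(S,T)+w\big].$$
By Lemma 8(b), this replacement changes the score by at most $3\kappa\eta V$. By Lemma 8(a) and (6), the bracket is within $\eta f(a;Q)+1.5\eta V$ of $f(a;Q)$. Since $1\le\kappa\le1+\eta$, we obtain
$$|g(a)-h(a;Q)-f(a;Q)|\le3\eta f(a;Q)+5\eta V.$$
Minimizing over $Q$ and using $F(a)\le V$ gives the first claim. The display also gives $(1-3\eta)f(a;Q_a)\le(1+13\eta)V$, which implies the second. ∎

**Proof of Lemma 10.** By (5) and Lemmas 8 and 9, all disjoint sets $S,T$ of size $k$ satisfy
$$\big|\operatorname{gain}(S,T)-F(S\cup T)+\tfrac12\Delta(S,T)\big|\le\tfrac\eta2\Delta(S,T)+10\eta V. \tag{7}$$
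Suppose that $\operatorname{gain}(S,T)\ge(1-\beta')V$ for some $\beta'\ge\beta$. Then (7) yields
$$\tfrac{1-\eta}2\Delta(S,T)+\big(V-F(S\cup T)\big)\le1.1\beta' V.$$
Both terms on the left are non-negative, so
$$\Delta(S,T)\le3\beta' V,\qquad V-F(S\cup T)\le1.1\beta' V. \tag{8}$$
In particular, all candidates are valid.

*A family of unlinked candidates has at most $n$ members.* A candidate $Q$ satisfies $\Delta(Q,Q)\le3\beta V$. It therefore contains a node $a$ with $\Delta(a,Q)\le3\beta V$. We choose one such node and call it the anchor of $Q$.

Suppose that two candidates $Q,Q'$ have the same anchor $a$. As each has $2k$ nodes, there are disjoint sets $U\subset Q$ and $U'\subset Q'$ of size $k$. Both $\Delta(a,U)$ and $\Delta(a,U')$ are at most $6\beta V$, so $\Delta(U,U')\le24\beta V$. Since $V-F\ge0$ at every node, (8) gives $V-F(U\cup U')\le2.2\beta V$. By (7),
$$\operatorname{gain}(U,U')\ge\big(1-2.2\beta-12(1+\eta)\beta-0.1\beta\big)V\ge(1-15\beta)V.$$
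So $Q$ and $Q'$ are linked. Unlinked candidates thus have distinct anchors, and the algorithm discards no member of its maximal family. Every candidate is linked to itself, so by maximality every candidate is linked to an added cell.

*The deficit contracts.* Fix $a\in I$. By (3), there are disjoint sets $S,T$ of size $k$ whose nodes all lie within $\eta\sqrt V$ of $a$. In particular $\Delta(S,T)\le4\eta^2V$. There are two cases.

If $F(S\cup T)<(1-\beta/2)V$, some $b\in S\cup T$ has $F(b)<(1-\beta/2)V$. The Lipschitz property gives
$$\sqrt{F(a)}\le(1-\beta/4+\eta)\sqrt V\le q\sqrt V.$$
Hence $F_{t+1}(a)\le F_t(a)\le qV$.

Otherwise, (7) shows that $Q=(S,T,3\beta V)$ is a candidate. It is linked to an added cell $Q'$ through some sets $U,U'$, and (8) gives $\Delta(U,U')\le45\beta V$. Also $\Delta(U',Q')\le2\Delta(Q',Q')\le6\beta V$. The triangle inequality along $a,U,U',Q'$ yields
$$f(a;Q')\le\big(\eta+\sqrt{45\beta}+\sqrt{6\beta}\big)^2V+3\beta V\le V/2.$$

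In both cases $F_{t+1}(a)\le V_{t+1}$. ∎

The proof of Lemma 8 uses a deviation inequality for products of truncated counts.

**Lemma 11.** *Let $N_1,N_1',\dots,N_m,N_m'$ be independent, each a sum of independent Bernoulli variables, with means $\lambda_l\le\Lambda$ and $\lambda_l'\le\Lambda'$. Let $M\ge16(1\vee\Lambda\vee\Lambda')$ and $\delta\ge1/M$. With probability at least $1-4\exp(-m\Lambda\Lambda'\delta/M)$,*
$$\Big|\sum_{l}\big[(N_l\wedge M)(N_l'\wedge M)-\lambda_lN_l'-N_l\lambda_l'+\lambda_l\lambda_l'\big]\Big|\le40\,\delta\, m\Lambda\Lambda'.$$

**Proof of Lemma 8.** (a) The case $a=b$ is trivial. For $a\ne b$, put $u_l=\theta_{al}-\theta_{bl}$. Then $\tilde\Delta(a,b)$ is the average of the i.i.d. variables $u_l^2+2u_l(\xi_{al}-\xi_{bl})$. They have mean $r_{ab}^2$, second moment at most $9r_{ab}^2/\rho$, and absolute value at most $5/\rho$. By Bernstein's inequality, with probability at least $1-2n^{-6}$,
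$$|\tilde\Delta(a,b)-r_{ab}^2|\lesssim r_{ab}\,\sigma_t+\sigma_t^2,\qquad\text{where}\quad\sigma_t^2=\frac{\log n}{m_t\rho}\le\frac{8000\,\sigma^2V}{v}\le\frac{8000V}K.$$
For large $K$, both claims follow.

(b) Condition on all the latent points and on the edges between $I$ and the earlier blocks. This fixes $\mathcal L_t$. Since $I\cap J=\emptyset$, the edges between $I$ and $J_t$ remain independent, with means $\rho\theta_{al}$.

We have $k\rho v\le K\sigma^2/v+2(1+1/\eta)\le3/\eta$, so $M\ge16(1\vee2k\rho)$. Let $S,T$ be fixed disjoint sets of size at most $2k$. Lemma 11 with $\Lambda=|S|\rho$, $\Lambda'=|T|\rho$ and $\delta=\eta V/40$ gives
$$\mathbb P\big[|B(S,T)-\Gamma(S,T)|>\eta V\big]\le4\exp\big(-c|S||T|\,n\rho^2v^2\big).$$
Here we used $m_tV\ge nv/8000$, and $c>0$ is a numerical constant that does not depend on $K$. Now $kn\rho^2v^2\ge K\log n$. For large $K$ and $|T|\ge k/2$, the probability is therefore at most $4n^{-10|S|}$.

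We apply this bound to three families:

- the at most $n^{2k}$ pairs of disjoint sets of size $k$;
- the at most $n^3$ pairs $(a,Q\setminus a)$ with $Q\in\mathcal L_t$, using $|\mathcal L_t|\le n^2$;
- in round $t_*$, the at most $3n^6$ pairs that Step 2 associates with some $i,j\in I$ and some two cells of $\mathcal L_t$.

A union bound over these pairs, over the pairs in (a) and over the $O(\log n)$ rounds completes the proof. ∎

**Proof of Lemma 11.** Drop the index $l$. Put $X=N\wedge M$, $U=X-\mathbb EX$, $R=N-X$ and $b=\mathbb ER$, and define the primed quantities likewise. Each summand equals
$$UU'-(\lambda R'+bX')-(\lambda'R+b'X)+(\lambda\lambda'-\mathbb EX\,\mathbb EX'). \tag{9}$$

*The first term.* Let $\tilde N$ be an independent copy of $N$. Truncation is 1-Lipschitz, so $\mathbb EU^2\le\lambda$. For the same reason, symmetrization gives, for $|u|\le1$,
$$\mathbb Ee^{uU}\le\mathbb E\cosh\big(u(N-\tilde N)\big)\le e^{2\lambda(\cosh u-1)}\le e^{2\lambda u^2}. \tag{10}$$
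For all real $u$, we also have
$$\mathbb Ee^{uU}\le1+2\lambda u^2e^{Mu^2}. \tag{11}$$
For $|u|\le1$, this follows from (10) and $e^y\le1+ye^y$. For $|u|>1$, use $e^y\le1+y+y^2e^{|y|}$ and $|uU|\le Mu^2$.

Let $s=\pm1/M$, so that $|sU'|\le1$, and let $Z$ be an independent standard Gaussian variable. We apply (10) to $U$ and then (11) to $U'$. Since $4\lambda Ms^2\le1/4$,
$$\mathbb Ee^{sUU'}\le\mathbb Ee^{2\lambda s^2U'^2}=\mathbb Ee^{2\sqrt\lambda sZU'}\le1+8\lambda\lambda's^2\,\mathbb E\big[Z^2e^{Z^2/4}\big]\le1+23\lambda\lambda's^2.$$
By Markov's inequality and $\delta\ge1/M$, we get $|\sum_lU_lU_l'|\le24\delta m\Lambda\Lambda'$, except with probability $2\exp(-m\Lambda\Lambda'\delta/M)$.

*The other terms.* We have
$$b\le\mathbb Ee^R-1\le e^{-M}\,\mathbb E[e^N1_{N\ge1}]\le2e^{-M}(e^{2\lambda}-1)\le4\lambda e^{-M/2}\le\lambda/M.$$
Put $Y=R+X/M$. The last three terms of (9) have total absolute value at most $\Lambda Y'+\Lambda'Y+2\Lambda\Lambda'/M$.

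Since $X\le M$, we have $e^Y-1\le e(e^R-1)+2X/M$, and hence $\mathbb Ee^Y\le1+5\lambda/M$. Therefore $\sum_lY_l\le6\delta m\Lambda$, except with probability $e^{-m\Lambda\delta}\le e^{-m\Lambda\Lambda'\delta/M}$. The symmetric bound holds for $Y'$. As $24+6+6+2\le40$, the lemma follows. ∎

### A.3 Proofs of Lemma 4 and Theorem 7

If $\tau>1$, both statements follow from the projection onto $[0,1]$. Assume $\tau\le1$ and put $\zeta=6\tau$. Given $\omega_a$ and $\omega_b$, the sum defining $G_{ab}$ is binomial with parameters $n-2$ and $\rho^2\langle x_a,x_b\rangle$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
$$|G_{ab}-\langle x_a,x_b\rangle|\le\zeta\qquad\text{for all }a\ne b.$$
We work on this event.

**Proof of Lemma 4.** The second inequality follows from Issartel's argument. Let $m$ be a nearest neighbor of $i$, and write $\hat m=\hat m(i)$. By the Cauchy–Schwarz inequality,
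$$\varphi_i\le\varphi(i,m)\le r_1(i)+2\zeta,\qquad\big|G_{im}-\|x_i\|^2\big|\le r_1(i)+\zeta.$$
If $\hat m\ne m$, comparing both entries with $G_{m\hat m}$ gives $|G_{i\hat m}-G_{im}|\le\varphi(i,m)+\varphi_i$. So $|s_{ij}^0-r_{ij}^2|$ and the half-length of the interval are both $\lesssim r_1(i)+r_1(j)+\tau$.

For the first inequality, put $u=x_i-x_{\hat m}$ and $p=\varphi_i+2\zeta$. Then $|\langle u,x_l\rangle|\le p$ for all $l\notin\{i,\hat m\}$. Each of $i$ and $\hat m$ has such a node $l$ within distance $R_2$. Hence
$$|\langle u,x_i\rangle|\vee|\langle u,x_{\hat m}\rangle|\le p+R_2\|u\|\le p+R_2^2+\|u\|^2/4.$$
Since $\|u\|^2=\langle u,x_i\rangle-\langle u,x_{\hat m}\rangle$, we get $\|u\|^2\le4p+4R_2^2$. Thus $|\langle u,x_i\rangle|\le2p+2R_2^2$, and
$$\big|G_{i\hat m}-\|x_i\|^2\big|\le2\varphi_i+5\zeta+2R_2^2.$$
It follows that $|s_{ij}^0-r_{ij}^2|\le2\varphi_i+2\varphi_j+12\zeta+4R_2^2$. So $r_{ij}^2$ is within $4R_2^2$ of the interval. Projections are 1-Lipschitz, which gives the claim. ∎

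**Proof of Theorem 7.** Let $y_i=\|x_i\|^2$. At this vector, the bracket in the definition of $\Phi$ is within $2.5\zeta$ of
$$y_i-\|x_i-(x_b+x_c)/2\|^2.$$
This quantity is at most $y_i$. It is at least $y_i-R_2^2$ when $b$ and $c$ are the two nearest neighbors of $i$. Thus $\|\Phi(y)-y\|_\infty\le R_2^2+2.5\zeta$.

The map $\Phi$ is $\frac12$-Lipschitz for the supremum norm, so $\|\check y-y\|_\infty\le2R_2^2+5\zeta+1/n$. Lemma 4 completes the proof. ∎

## Appendix B. Minimax rates for the distance

### B.1 Proof of Theorem 5(a): the upper bound

Let $\delta=(\log n/(n\rho)^2)^{1/(d+4)}\le1$ and $k=\lceil100\log n\vee(n-1)\delta^d\rceil$. The small-ball condition and Chernoff's bound give
$$R_k\le\Big(\frac{2k}{\alpha(n-1)}\Big)^{1/d},$$
except with probability $ne^{-k/4}\le1/n$. Moreover $\tau^2=n\delta^{d+4}$, so $\tau/\sqrt k\lesssim\delta^2$. Hence $\psi\le C(d,\alpha)\epsilon_n$, and Theorem 1 applies. ∎

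### B.2 Proof of Theorem 5(b): the lower bound

**Construction.** Let $\Omega=\{0\}\sqcup\mathcal Z\sqcup\mathcal Y$ be finite. Each point of $\mathcal Z$ has mass $p$, with $|\mathcal Z|p\le1/4$. The set $\mathcal Y$ has mass $1/2$, spread uniformly. The point $0$ has the remaining mass, which is at least $1/4$. Given $\delta\le1/4$ and signs $e(z,y)\in\{\pm1\}$, set
$$W(z,y)=W(y,z)=\tfrac12+\delta\, e(z,y)\qquad(z\in\mathcal Z,\ y\in\mathcal Y),$$
and $W=1/2$ elsewhere. Then $r_W(0,z)=\delta/\sqrt2$ and $r_W(0,y)=\delta\sqrt{|\mathcal Z|p}$.

A ball that contains $0$ has mass at least $1/4$, and any ball has at least the mass of its center. The graphon therefore lies in $\mathcal W(d,\alpha)$ if
$$p\ge\delta^d/4\qquad\text{and}\qquad|\mathcal Y|\,(\delta^2|\mathcal Z|p)^{d/2}\le2. \tag{12}$$

**Reduction to finding one node.** The *label* of a node is its latent point if this point lies in $\{0\}\cup\mathcal Z$, and the symbol $\mathcal Y$ otherwise. In each case below, some nodes located in $\mathcal Z$ are declared *eligible*, by a rule that is symmetric in the nodes.

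Draw an eligible node $\iota$ uniformly. Give the statistician the value of $\omega_\iota$ and a report of all the labels, in which $\iota$ is falsely labeled $0$. Let $O$ be the set of nodes reported as $0$. The configurations compatible with a report are permutations of one another, so $\iota$ is conditionally uniform on $O$. With probability tending to one, $|O|\ge n/5$.

Within $O$, the distances from $\iota$ equal $\delta/\sqrt2$ and all other distances vanish. An estimator with uniform error below $\delta/(2\sqrt2)$ therefore identifies $\iota$.

Let $P_\iota$ be the law of $A$ given the report and $\iota$. Let $P_0$ be the law that $A$ would have if the report were true. By Fano's inequality, the conditional probability of identifying $\iota$ is at most
$$\frac{\max_{\iota\in O}\mathrm{KL}(P_\iota,P_0)+\log2}{\log|O|}. \tag{13}$$
Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we also have
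$$\mathrm{KL}\big(\mathrm{Ber}(\rho(\tfrac12+u)),\mathrm{Ber}(\rho/2)\big)\le4\rho u^2. \tag{14}$$
It suffices to treat whichever term of (2) is the largest.

**The first two terms.** Take $\mathcal Z=\{z\}$, $\mathcal Y=\{\pm1\}$ and $e(z,y)=y$. All nodes at $z$ are eligible. Let $s$ be the number of nodes reported at $z$.

For a node $l$ in $\mathcal Y$, let $\nu_l$ be the conditional mean of its sign, given its edges to these $s$ nodes. By Pinsker's inequality, $\mathbb E\nu_l^2$ is at most twice the mutual information between the sign and those edges. By (14), this gives $\mathbb E\nu_l^2\le8s\rho\delta^2$.

The laws $P_\iota$ and $P_0$ differ only through the edges from $\iota$ to the nodes in $\mathcal Y$. Given all other edges, these are independent. Their means are $\rho(\frac12+\delta\nu_l)$ under $P_\iota$ and $\rho/2$ under $P_0$. Hence
$$\mathrm{KL}(P_\iota,P_0)\le4n\rho\delta^2\,(1\wedge8s\rho\delta^2).$$

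If the first term of (2) is the largest, take $p=1/4$ and $\delta=\sigma/4$. If the second is the largest, take
$$\delta=\tfrac14\Big(\frac{\log n}{(n\rho)^2}\Big)^{1/(d+4)},\qquad p=\delta^d/4.$$
In both cases (12) holds and $np\ge4^{-d-1}\log n$. So, with probability tending to one, an eligible node exists and $s\le2np$. The divergence is then at most $\frac14\log n$, and (13) is at most $1/4+o(1)$.

**The third term.** For large $n$, this term can be the largest only if $d\ge4$. Take
$$p=\frac{\log n}{8n},\qquad\delta=p^{1/d},\qquad|\mathcal Z|=\lfloor n^{1/4}\rfloor,\qquad|\mathcal Y|=\lfloor n^{9/4}\rfloor.$$
Condition (12) holds, because
$$|\mathcal Y|\,p\,(|\mathcal Z|p)^{d/2}\le|\mathcal Y||\mathcal Z|^2p^3\to0.$$

A node is now eligible if it is alone at its point of $\mathcal Z$. A given point carries exactly one node with probability $\pi=np(1-p)^{n-1}$, and $|\mathcal Z|\pi\to\infty$. Two given points both do so with probability at most $\pi^2(1-p)^{-2}$. By Chebyshev's inequality, an eligible node exists with probability tending to one. Moreover, the nodes in $\mathcal Y$ occupy distinct points with probability at least $1-n^2/|\mathcal Y|\to1$. We condition on their positions being distinct.

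Draw the signs $e(z,y)$ independently and uniformly. Each sign $e(\omega_\iota,\omega_l)$ affects only the edge $\{\iota,l\}$. After averaging over the signs, the edges at $\iota$ are thus i.i.d. $\mathrm{Ber}(\rho/2)$ and independent of the other edges. The law of $A$ does not depend on $\iota$, so $\iota$ is identified with probability at most $1/|O|$. For some choice of the signs, the estimator therefore fails with probability $1-o(1)$. This proves the first lower bound.

**Squared distances.** Since $|\bar r^2-r^2|\ge|\bar r-r|^2$, only the term $\sigma$ remains. Take $\Omega=\{0,z,y\}$ with masses $\frac14,\frac14,\frac12$. Put $\delta=\sigma/4$, $W(z,y)=W(y,z)=\frac12+\delta$, $W(y,y)=0$, and $W=\frac12$ elsewhere. This graphon lies in $\mathcal W(d,\alpha)$, and
$$r_W^2(z,y)-r_W^2(0,y)\ge\delta/2.$$
Let all nodes at $z$ be eligible. An estimator whose error on squared distances is below $\delta/4$ identifies $\iota$, as the node of $O$ farthest from a given node at $y$. By (14), $\mathrm{KL}(P_\iota,P_0)\le4n\rho\delta^2=\frac14\log n$. The bound (13) completes the proof. ∎

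## Appendix C. Estimation of the Minkowski dimension

In this appendix, constants may depend on $D$ and $\alpha$.

### C.1 Proof of Theorem 6: the upper bound

We use two published results.

- Issartel (2021, Section 3.2): every graphon $W$ is within $4u$ in $L^2(\mu\otimes\mu)$ of a block model with $N_\Omega^{(c)}(u)$ blocks.
- Klopp et al. (2017, Proposition 2.3): suppose that the edges are independent, with a probability matrix $\Theta$ whose entries are at most $\rho$. For $2\le L\le n$, the least squares estimator over $L$-block matrices bounded by $\rho$ satisfies
$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\min_{\Theta'}\|\Theta'-\Theta\|_F^2+\rho(n\log L+L^2),$$
where $\Theta'$ ranges over the $L$-block matrices with zero diagonal.

Take $L=\lceil(n\rho)^{1/4}\rceil$ and $u=2(\alpha L)^{-1/D}$, so that $N_\Omega^{(c)}(u)\le L$. Let $\theta_i=(W(\omega_i,\omega_l))_{l\le n}$, and let $\hat\theta_i$ be row $i$ of $\hat\Theta/\rho$. Write $|\cdot|$ for the Euclidean norm divided by $\sqrt n$. We apply the second result conditionally on the latent points, and bound its approximation term by the first. This gives
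$$\mathbb E\,\frac1n\sum_i|\hat\theta_i-\theta_i|^2\lesssim(n\rho)^{-\gamma},\qquad\gamma=\frac1{2(D\vee1)}.$$

Put $\epsilon=(n\rho)^{-\gamma/(D+4)}$, so that $\epsilon^{D+4}\ge n^{-1/2}$. Let $\hat N$ be the least number of balls of radius $3\epsilon$ in $(\mathbb R^n,|\cdot|)$ that cover all but at most $n\epsilon^{D+1}$ of the $\hat\theta_i$. Define
$$\hat d=D\wedge\frac{\log\hat N}{\log(1/\epsilon)}.$$

Call node $i$ *good* if $|\hat\theta_i-\theta_i|\le\epsilon$. Fix a maximal set $\mathcal P\subset\Omega$ whose pairwise distances exceed $11\epsilon$. Then $|\mathcal P|\asymp\epsilon^{-d}$. With probability $1-O(\epsilon)$, the following statements hold.

- At most $n\epsilon^{D+1}$ nodes are not good, by Markov's inequality.
- All pairs satisfy $\big||\theta_i-\theta_j|^2-r_{ij}^2\big|\le\epsilon^2$, by Hoeffding's inequality. Hence $\big||\theta_i-\theta_j|-r_{ij}\big|\le\epsilon$.
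- Each ball $B(\omega,\epsilon)$ with $\omega\in\mathcal P$ contains at least $\alpha\epsilon^dn/2>2n\epsilon^{D+1}$ nodes, by Chernoff's bound.

If $i$ and $j$ lie in one ball of radius $\epsilon/2$ of $\Omega$ and $i$ is good, then $|\hat\theta_i-\theta_j|\le3\epsilon$. Hence $\hat N\le N_\Omega^{(c)}(\epsilon/2)$.

Conversely, each ball $B(\omega,\epsilon)$ with $\omega\in\mathcal P$ contains a node that is both good and covered. Two such nodes from different balls satisfy $|\hat\theta_i-\hat\theta_j|>6\epsilon$. Hence $\hat N\ge|\mathcal P|$.

On this event $\hat N\asymp\epsilon^{-d}$, and therefore
$$\mathbb E|\hat d-d|\lesssim\frac1{\log(1/\epsilon)}+\epsilon\lesssim\frac1{\log(n\rho)}.\qquad∎$$

### C.2 Proof of Theorem 6: the lower bound

Let $\Omega=\{\pm1\}^{\mathbb N}$ carry the uniform measure, and let
$$W_a(\omega,\omega')=\tfrac12+\sum_{u\ge1}a_u\,\omega(u)\omega'(u).$$
Fix an integer $L\ge1$ and put $d'=DL/(L+1)$. Consider the two sequences
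$$a_u=c_0\,2^{-u/D},\qquad a_u'=c_0\,2^{-(u\wedge L)/D-(u-L)_+/d'},$$
where $c_0$ is chosen so that $\sum_ua_u=1/4$. We have $a_u'\le a_u$, and $a_u'\asymp2^{-u/d'}$ uniformly in $L$.

The squared distance for $W_a$ is $4\sum_ua_u^21_{\omega(u)\ne\omega'(u)}$. Two points that first differ at coordinate $u$ are thus at distance $\asymp2^{-u/D}$ for $W_a$, and $\asymp2^{-u/d'}$ for $W_{a'}$. Balls of radius $\epsilon$ have mass $\asymp\epsilon^D$ and $\asymp\epsilon^{d'}$ respectively. So both graphons lie in $\mathcal D(D,\alpha)$ for $\alpha\le\alpha_0(D)$, and their dimensions differ by $D/(L+1)$.

We compare $W_a$ with the graphon $W_0$ that keeps only the terms $u\le L$. Put $E=W_a-W_0$ and $\delta=\sum_{u>L}a_u$. Condition on the first $L$ coordinates of all nodes, which fixes $p_{ij}=\rho W_0(\omega_i,\omega_j)$. Since $W_0\in[\frac14,\frac34]$, the weights $w_{ij}=\rho^2/(p_{ij}(1-p_{ij}))$ are at most $16\rho$.

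Let $(\tilde\omega_i)$ be an independent copy of the remaining coordinates. The $\chi^2$ divergence between the two conditional laws of $A$ satisfies
$$1+\chi^2=\mathbb E\prod_{i<j}\big(1+w_{ij}E(\omega_i,\omega_j)E(\tilde\omega_i,\tilde\omega_j)\big)\le\mathbb E\exp\Big(\delta^2\sum_{i<j}w_{ij}s_is_j\Big),$$
where the $s_i$ are i.i.d. uniform signs. To obtain the inequality, bound each non-negative factor by $1+y\le e^y$. Then apply Jensen's inequality with the weights $a_ua_{u'}/\delta^2$, $u,u'>L$, noting that the products $\omega_i(u)\tilde\omega_i(u')$, $i\le n$, are i.i.d. uniform signs.

All mixed moments of the $s_i$ are non-negative, so the right side increases with each $w_{ij}\ge0$. Since $\sum_is_i$ is sub-Gaussian with variance proxy $n$,
$$1+\chi^2\le\mathbb E\exp\Big(8\rho\delta^2\big(\textstyle\sum_is_i\big)^2\Big)\le(1-16n\rho\delta^2)^{-1/2}$$
whenever $16n\rho\delta^2<1$. The same bound holds for $W_{a'}$, which has the same truncation $W_0$ and a smaller tail.

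Choose $L\asymp\log(n\rho)$ so that $16n\rho\delta^2\le1/20$. The laws of $A$ under $W_a$ and $W_{a'}$ are then within $1/4$ in total variation. Le Cam's two-point bound gives a risk of order at least $D/(L+1)\asymp1/\log(n\rho)$. ∎
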